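# Local Congestion Control for the Nonlinear ARZ Model with a Long, Uncertain Input Delay and an Arbitrary Reflection Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Xu and Liu recently stabilized the linearized Aw–Rascle–Zhang (ARZ) traffic model with a known constant input delay, assuming that the product $kk_0$ of the boundary reflection coefficients is less than one. We remove this assumption and treat the nonlinear model near a congested equilibrium. The nominal delay $D$ is arbitrary. The true delay may be unknown, time-varying and discontinuous, provided that it preserves the order of the commands and stays within a small distance $\varepsilon$ of $D$. We construct a periodically updated predictor feedback whose entropy solutions satisfy $\Psi(t)\le C_\lambda(e^{-\lambda t}\Psi(0)+\varepsilon)$ for every $\lambda>0$, where $\Psi$ is the supremum norm of the deviation from equilibrium. The data must have small amplitude and finite variation, but no constant depends on that variation. For $\varepsilon=0$ the equilibrium is reached in finite time, and this time is asymptotically minimal for small data. For $kk_0>1$ the residual of order $\varepsilon$ in the estimate is optimal, and no controller satisfies such an estimate for the linearized model.

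## 1. Introduction

Stop-and-go waves on a congested freeway are commonly described by the ARZ model [2, 3], a nonlinear $2\times2$ hyperbolic system. Ramp metering acts on it through a boundary condition. Yu and Krstic [4] used backstepping to stabilize the linearized model without delay. Cao, Xu and Liu [1] then allowed a known constant input delay of any length. Their main theorem gives exponential stability of the linearized closed loop in $L^\infty$ under the small-gain condition $|kk_0|<1$. The nonlinear model is examined there by simulation.

For linear systems, the small-gain condition is closely tied to robustness. A controller can cancel the reflection at the actuated boundary if its timing is exact. However, Auriol, Aarsnes, Martin and Di Meglio [5], building on [6], showed that no linear time-invariant feedback tolerates small delays when the reflection gain exceeds one. Uncertain delays and switching parameters in linear $2\times2$ systems are studied in [7, 8]. Bastin, Coron and Hayat [9] showed that adding diffusion can restore robustness in a linear example.

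For quasilinear systems, backstepping gives local stability in $H^2$ [10]. The design closest to ours is the sampled-time predictive controller of Strecker, Aamo and Cantoni [11]. It achieves finite-time convergence and, under further assumptions, tolerates small model, measurement and input errors. Its solutions are Lipschitz with small derivatives, which excludes shocks and discontinuous inputs. For entropy solutions, dissipative boundary conditions are treated in [12, 13], and one-sided controllability with linearly degenerate fields in one direction is treated in [14]. A single moving ARZ shock is stabilized in [15]. To our knowledge, no earlier result covers entropy solutions with an uncertain delay and a reflection gain above one.

This paper makes three contributions.

First, we prove a local input-to-state estimate for the nonlinear model, for every reflection gain and every nominal delay (Theorem 2). It holds for data of small amplitude and finite variation, and for small order-preserving delay errors. The decay rate is arbitrary, and the residual is linear in the delay error. With an exact delay, convergence takes finite time.

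Second, we identify the source of this robustness. Genuine nonlinearity makes the inlet speed one-sided Lipschitz, however rough the data are. A localized $L^1$ estimate then shows that a timing error $\varepsilon$ turns a disturbance of amplitude $a\ge\varepsilon$ into one of amplitude $O(\sqrt{\varepsilon a})$.

Third, we prove that the result is sharp (Section 4). If $kk_0>1$, a zero-order hold of arbitrarily short period can make the linearized model impossible to stabilize, and it forces a residual of order $\varepsilon$ in the nonlinear estimate. The limiting settling time cannot be improved by any controller that keeps small data small.

From [11] we take the idea of predicting the state, prescribing a slow ramp at the uncontrolled boundary and solving backward. Prediction across an input delay is classical [16]. We also use vehicle coordinates [17], front tracking [18], generalized characteristics [19] and the $L^1$ method of [20, 21].

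Section 2 formulates the problem. Section 3 constructs the controller and proves the estimate. Section 4 gives the examples that show sharpness, and Section 5 concludes.

**Notation.** $\operatorname{Var}(f;I)$ is the variation of $f$ on $I$, and $BV$ denotes functions of bounded variation. Such functions of one variable are taken right-continuous. Positive constants $C,c$, and those implied by $O(\cdot)$, depend only on the model unless otherwise indicated. For $a>0$, a function $f$ is called *$a$-regular* if
$$\operatorname{Var}(f;I)\le C(a+|I|)\quad\text{for every interval }I .$$
This property is preserved by bi-Lipschitz changes of variable and by taking smooth functions of bounded $a$-regular functions.

## 2. Problem Formulation

### 2.1. ARZ model

Let $\rho$ be the density, $v$ the speed and $w=v-V(\rho)$. On $0<x<L$, the model of [1] in conservation form is
$$\rho_t+(\rho v)_x=0,\qquad (\rho w)_t+(\rho vw)_x=-\rho w/\tau, \tag{1}$$
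$$(\rho v)(0,t)=q^\star,\qquad v(L,t)=\frac{(\rho v)(L,t)}{\rho^\star}+u(t). \tag{2}$$
Here $u$ is the input received by the ramp, $v^\star=V(\rho^\star)>0$ and $q^\star=\rho^\star v^\star$. We assume that $V$ is smooth and that
$$V'(\rho^\star)<0,\qquad(\rho V)''(\rho^\star)<0,\qquad \mu:=-(\rho V)'(\rho^\star)>0 .$$
This includes the congested Greenshields equilibria of [1], for which $\mu=\gamma p^\star-v^\star$. Set
$$k_0=\frac{\mu}{v^\star},\qquad k=e^{-L/(\tau v^\star)},\qquad T_\star=\frac L{v^\star}+\frac L\mu .$$

Near the equilibrium, $z=(v-v^\star,w)$ is a coordinate for the state, and (2) is equivalent to
$$w(0,t)=g(v(0,t)),\qquad v(L,t)=h(w(L,t),u(t)). \tag{3}$$
Here $g(v)=v-V(q^\star/v)$, and $h$ is given by the implicit function theorem. At the equilibrium,
$$g=0,\quad g'=-k_0,\quad h=v^\star,\quad h_w=1,\quad h_u=1+k_0 .$$
The *amplitude* of a state or of a solution is $\|z\|=\operatorname{ess\,sup}(|v-v^\star|+|w|)$.

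**Definition 1.** Let $u\in BV$. An *entropy solution* on $[0,T]$ is a function $z\in C([0,T];L^1)$ with $\sup_t\operatorname{Var}z(\cdot,t)<\infty$ such that:

- (1) holds in distributions;
- the traces satisfy (2) for almost every $t$;
- $v(x+,t)\le v(x-,t)$ at almost every point of the jump set, with respect to length.

From now on, "solution" means an entropy solution of amplitude below a small constant $a_0$. This constant depends only on the model and is decreased finitely many times. The letter $a\le a_0$ denotes an upper bound for the amplitude.

A solution is $BV$ in $(x,t)$, so its traces exist. By the Rankine–Hugoniot conditions, a jump is either a contact, with $[v]=0$ and speed $v$, or a 1-shock, with $[w]=0$ and speed $-\mu+O(a)$.

### 2.2. Vehicle coordinates

Label the vehicles by $m=N(x,t)$, where
$$N_x=-\rho,\qquad N_t=\rho v,\qquad N(0,t)=q^\star t .$$
The maps $(x,t)\mapsto(m,t)$ and $(x,t)\mapsto(m,x)$ are bi-Lipschitz. They therefore preserve $BV$ regularity, traces and jump sets. We call a line $m=\text{const}$ a *level*.

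By (1), the form $e^{t/\tau}w\,dN$ is closed. Its potential is constant on each level, so
$$w=e^{-t/\tau}W(m) \tag{4}$$
for a function $W$ that is locally $BV$.

Let $S=1/V^{-1}$, so that $1/\rho=S(v-w)$. Our assumptions give $S'(v^\star)=1/(\rho^\star(v^\star+\mu))$ and $S''>0$ near $v^\star$. The position $X(m,t)$ satisfies $X_t=v$ and $X_m=-S(v-w)$. Hence
$$v_m+S(v-w)_t=0. \tag{5}$$
This scalar law has a convex flux that is smooth in $t$, whatever the regularity of $W$.

Similarly, the passage time $t(m,x)$ satisfies $t_x=p:=1/v$ and $t_m=H(p,w):=pS(1/p-w)$. Hence
$$p_m-H(p,w)_x=0,\qquad w_x=-pw/\tau. \tag{6}$$
Here $H_{pp}>0$ and $H_p=c^\star+O(a)$, where $c^\star=L/(q^\star T_\star)$.

The speed of a vehicle can only jump downward. Thus the jumps satisfy Lax's condition for both (5) and (6).

### 2.3. Long and uncertain input delay

The controller issues a command $U$, and the ramp receives
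$$u(t)=U(t-\mathcal D(t)).$$
The controller knows only a nominal delay $D>0$. For $0\le\varepsilon<D$, we call the true delay *$\varepsilon$-admissible* if
$$|\mathcal D(t)-D|\le\varepsilon\quad\text{and}\quad t\mapsto t-\mathcal D(t)\ \text{is nondecreasing}.$$
Constant mismatches, order-preserving jitter and zero-order holds are all covered.

The initial data are $z(\cdot,0)$ and the history of $U$ on $[-D-\varepsilon,0)$. As in [1], we measure the state together with the commands in transit:
$$\Psi(t)=\|z(\cdot,t)\|+\sup_{t-D-\varepsilon\le s<t}|U(s)| .$$

## 3. Main results

### 3.1. Well-posedness and characteristics

The predictor requires existence and uniqueness without a smallness condition on the variation.

**Lemma 1.** *For each $T>0$ there are $\delta_T,C_T>0$ with the following property. If $z_0,u\in BV$ and $\delta:=\|z_0\|+\|u\|_{L^\infty}\le\delta_T$, then there is a solution on $[0,T]$ with initial state $z_0$ and amplitude at most $C_T\delta$.*

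*Proof.* We use front tracking with step $\eta$. Approximate the data by step functions without increasing their amplitude or variation.

A jump from $(v_l,w_l)$ to $(v_r,w_r)$ is resolved into a 1-wave ending at $(v_r,w_l)$, followed by a contact. A 1-wave with $v_r>v_l$ is split into fronts of size at most $\eta$. All fronts move at their Rankine–Hugoniot speeds. The conditions (3) are enforced by emitting a contact at $x=0$ or a 1-wave at $x=L$. At each time $n\eta$ we keep $\rho$, multiply $w$ by $e^{-\eta/\tau}$ and resolve all jumps again.

In the interior, a contact and a 1-front cross without changing $[w]$ or $[v]$. Colliding 1-fronts merge. Since their speeds are chord slopes of a strictly concave function, a merger creates no upward jump of $v$ larger than $\eta$. Thus interior collisions create no additional fronts and no new values of $v$ or $w$. A front emitted at one boundary needs a fixed positive time to reach the other. There are therefore finitely many events on $[0,T]$.

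Let $\chi$ be affine with $\chi(0)=K$ and $\chi(L)=1$, where $K$ is large compared with the Lipschitz constants of $g$ and $h$. Define
$$E=\max\Big\{\sup_x\chi(x)|v-v^\star|,\ \sup_x\chi(L-x)|w|,\ K\delta\Big\},$$
$$\Upsilon=\sum_{\text{1-fronts}}\chi(x)\,|[v]|+\sum_{\text{contacts}}\chi(L-x)\,|[w]|+K\operatorname{Var}(u;(t,T]).$$
Neither quantity increases at a collision, a reflection or a jump of $u$. At the last two kinds of event, the decrease of $\Upsilon$ also bounds the change of the boundary state. Between events, $E'\le CE$ and $\Upsilon'\le C\Upsilon$. At a time $n\eta$, the increments are at most $C\eta E$ and $C\eta(\Upsilon+E)$, respectively.

It follows that $E\le Ce^{CT}\delta$, which keeps the construction near the equilibrium when $\delta$ is small. Moreover, the spatial variation and the time variation of both boundary states are bounded independently of $\eta$.

By Helly's theorem, a subsequence converges to a weak solution of (1) with the required regularity. The boundary states converge almost everywhere to states satisfying (3). Testing (1) up to the boundary identifies their fluxes with those of the traces of the limit. The map $z\mapsto(\rho v,\rho vw)$ is locally injective, so the traces satisfy (3).

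It remains to check the jump condition. Let $B=\int_{v^\star}^v yS'(y-w)\,dy$, and consider the entropy pair $(\rho B,\ \rho vB-v^2/2)$. Its production on a contact is zero. On a 1-front with mass flux $j>0$ we have $[v]=j[S]$, and the production is
$$\int_{v_l}^{v_r}\Big(y-\frac{v_l+v_r}2\Big)\big(jS'(y-w)-1\big)\,dy .$$
This has the sign of $[v]$ and is $O(|[v]|^3)$. Upward fronts thus contribute $O(\eta^2)$ in total. The splitting steps contribute a bounded density in the limit. Hence the limit has no positive production on its jump set, which gives $[v]\le0$. ∎

We next record the form of Kruzhkov's inequality that we need.

**Lemma 2.** *Let $f(\xi,w)$ be smooth with $f_{\xi\xi}\neq0$. For $i=1,2$, let $\xi_i$ be a bounded $BV$ solution of $\partial_m\xi_i+\partial_yf(\xi_i,w_i)=0$ whose jumps satisfy Lax's condition. Assume that $w_i$ is bounded, $BV$, and Lipschitz in $y$. Let $\sigma$ be the difference quotient of $f(\cdot,w_2)$ between $\xi_1$ and $\xi_2$. Then*
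$$\partial_m|\xi_1-\xi_2|+\partial_y\big(\sigma|\xi_1-\xi_2|\big)\le C|w_1-w_2|\big(|\partial_y\xi_1|+|\partial_yw_1|\big)+C|\partial_y(w_1-w_2)|. \tag{7}$$

*Proof.* We have
$$\partial_m(\xi_1-\xi_2)+\partial_y\big(\sigma(\xi_1-\xi_2)\big)=\partial_y\big(f(\xi_1,w_2)-f(\xi_1,w_1)\big).$$
Off the jump sets, (7) follows from the $BV$ chain rule [20] after multiplication by $\operatorname{sgn}(\xi_1-\xi_2)$.

The $w_i$ jump only across levels, and such jumps contribute nothing. At any other jump, change $\xi_1$ first and $\xi_2$ second. The second change has nonpositive production, by Kruzhkov's inequality for an admissible shock compared with a constant [21]. The first would also have nonpositive production if the flux were $f(\cdot,w_1)$. Replacing that flux by $f(\cdot,w_2)$ costs at most $C|w_1-w_2|\,|[\xi_1]|$. ∎

The same computation applies to the positive and negative parts of $v-(\text{const}\pm Cam)$ in (5), because $|w_t|\le Ca$. It gives a *local maximum principle*: in a backward cone of height $\ell$, the values of $v$ lie within $Ca\ell$ of the interval spanned by its values on the inflow boundary.

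Let $\Omega$ be the image of $(0,L)\times(0,T)$ in the $(m,t)$ plane. Let $\Gamma$ be the curve formed by the initial segment and the outlet. This is the inflow boundary for (5), and $v|_\Gamma$ is $BV$ by (3) and (4).

A *characteristic* is a solution $(t(m),\nu(m))$ of
$$t'=S'(\nu-w),\qquad \nu'=-S'(\nu-w)\,w/\tau,\qquad w=e^{-t/\tau}W(m), \tag{8}$$
that lies in $\Omega$ apart from its endpoints and satisfies $v(m,t(m)\pm)=\nu(m)$ for almost every $m$. System (8) is measurable in $m$ and smooth in $(t,\nu)$, so its initial value problem has a unique solution.

Along any Lipschitz curve $t(m)$ in $\Omega$, and for either sign,
$$\frac{d}{dm}X(m,t(m))=v^\pm t'-S(v^\pm-w)\quad\text{a.e.},\qquad v^\pm=v(m,t(m)\pm).$$
Indeed, the chain rule holds on almost every translate of the curve, and we let the translation tend to zero. When $t'=S'(\nu-w)$, the function $y\mapsto yt'-S(y-w)$ has its only maximum at $y=\nu$. A solution of (8) in $\Omega$ is therefore a characteristic if and only if
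$$\frac d{dm}X(m,t(m))=\nu t'-S(\nu-w)\quad\text{a.e.} \tag{9}$$
The integrated form of (9) passes to uniform limits. Also, (9) shows that characteristics move on the road with speed $-\mu+O(a)$. In particular, both characteristics and vehicles cross the road in less than $T_\star$.

**Lemma 3.** *Every point of $\Omega$ at which $v(m,\cdot)$ is continuous is the endpoint of a characteristic that starts on $\Gamma$ and has terminal value $v(m,t)$. The same holds at the inlet for almost every $t$, with terminal value $v|_{x=0}$. The initial value of a characteristic lies between the one-sided limits of $v|_\Gamma$ at its foot. Characteristics do not cross.*

*Proof.* For two solutions of (8) whose difference satisfies $\Delta t>0$,
$$\Delta t'=S''(\cdot)\big(\Delta\nu+O(a)\Delta t\big),\qquad |\Delta\nu'|\le Ca(|\Delta\nu|+\Delta t). \tag{10}$$
The ratio $r=\Delta\nu/\Delta t$ thus satisfies $r'\le-cr^2+C$. If the two curves stay ordered over a range of levels of length $\ell$, then at the end of that range
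$$\Delta\nu\le C(1+1/\ell)\,\Delta t. \tag{11}$$

Take a small backward cone compactly contained in $\Omega$, with its base on a level where $v$ has finite variation. Mollify $W$ to $W_n$, and extend the flux and the base data outside the region of interest. Let $v_n$ be the Kruzhkov solution of the resulting Cauchy problem (5). By (7), $v_n\to v$ in $L^1$ on each section of the cone. The potentials $X_n$ that agree with $X$ on the base converge uniformly to $X$.

We use the following theorem of Dafermos [19]. For an entropy solution of a scalar law with a smooth flux, strictly convex in the unknown, the extremal backward characteristics solve the classical characteristic equations. Their terminal values are the one-sided limits of the solution. The solution has no jump along them, and distinct ones cannot meet at interior points.

Hence (11) gives a one-sided Lipschitz bound for $v_n$ above the base, uniformly in $n$. It follows that $v_n(m,t)\to v(m,t)$ at continuity points of $v(m,\cdot)$. The backward characteristics of $v_n$ from such a point converge uniformly to a solution of (8). This limit satisfies (9), so it is a characteristic.

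Almost every point of this curve is again a continuity point, so the construction can be restarted there. By uniqueness for (8), this continues the same curve until it reaches $\Gamma$. Inlet points are handled by taking limits and using (9).

If two characteristics crossed, we could restart both just above the crossing, in one cone. Their approximations would then cross too, which is impossible. Finally, the statement about the foot follows from the local maximum principle in cones shrinking to that point. ∎

Below, $v(0,t)$, $v(L,t)$ and $w(L,t)$ always denote traces at the ends of the road.

**Lemma 4.** *A solution on $[0,T]$ of amplitude at most $a$ has the following properties.*

*(a) On each level, $v_t\le C/\min\{t,L-x\}$. Moreover,*
$$v(0,t_2)-v(0,t_1)\le C(t_2-t_1)\qquad\text{for }L/(2\mu)\le t_1<t_2<T. \tag{12}$$

*(b) Let $J$ be a segment of a level, and let $\Gamma_J\subset\Gamma$ be an open arc containing the feet of the characteristics through $J$. Then $\operatorname{Var}(v;J)\le C\operatorname{Var}(v|_\Gamma;\Gamma_J)+Ca$.*

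*(c) The trace $w(L,\cdot)$ is $a$-regular for $t\ge2T_\star$. If $u$ is also $a$-regular for $t\ge2T_\star$, then $v$ is $a$-regular on every level $m\ge3q^\star T_\star$.*

*Proof.* (a) The first assertion is (11). For (12), it suffices to consider nearby times. Follow the characteristic that arrives at $t_2$ back to the level $q^\star t_1$. Its value changes by $O(a)(t_2-t_1)$, and its time coordinate then lies in $(t_1,t_2)$. Now apply (11).

(b) Take finitely many ordered continuity points of $J$. Their feet are ordered along $\Gamma$. Let $m_i$ be the levels of the feet and $\nu_i^0$ the initial values. By (8) and (10), consecutive terminal values differ by at most
$$C|\nu^0_{i+1}-\nu^0_i|+Ca|m_{i+1}-m_i|+Ca\int\Delta t_i\,dm,$$
where the integral is over the common range of levels.

The last two terms sum to $O(a)$, because the arc between the extreme feet has bounded length and the regions between consecutive characteristics have bounded total area. Characteristics with a common foot have ordered initial values, since they do not cross. By Lemma 3, the first terms therefore sum to at most $C\operatorname{Var}(v|_\Gamma;\Gamma_J)$.

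(c) A function bounded by $a$ that satisfies (12) is $a$-regular. A vehicle leaving at time $t\ge2T_\star$ entered at time $s(t)=N(L,t)/q^\star\ge T_\star$. The map $s$ is bi-Lipschitz, and
$$w(L,t)=e^{-(t-s(t))/\tau}g\big(v(0,s(t))\big). \tag{13}$$
This proves the first assertion. If $u$ is $a$-regular, so is $v(L,\cdot)$, by (3). For a segment $J$ of a level $m\ge3q^\star T_\star$, the feet lie on the outlet after time $2T_\star$, in an interval of length $C(|J|+a)$. The conclusion follows from (b). ∎

Now consider two solutions with the same initial state and with inputs $u_1,u_2$. They occupy the same region of the $(m,x)$ plane, starting at the level $m_0=N(L,0)$. Put
$$\zeta=|p_1-p_2|,\qquad Z(m)=\int\zeta(m,x)\,dx .$$
Let $d(m)=\zeta(m,0)$ for $m>0$, and $d(m)=0$ otherwise.

**Theorem 1.** *If both solutions are defined on $[0,T+T_\star]$, then*
$$\sup_{m\le q^\star T}Z(m)+\int_0^{q^\star T}d(m)\,dm\le C_1\|u_1-u_2\|_{L^1}, \tag{14}$$
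*where $C_1$ depends on the first solution. If $u_1$ and all the functions $p_1(m,\cdot)$ are $a$-regular, then $C_1$ depends only on the model and $T$. In particular, the initial state and the input determine the solution uniquely.*

*Proof.* Integrating the second equation of (6) and using (3) gives
$$|w_1-w_2|\le C(d+Z),\qquad|\partial_x(w_1-w_2)|\le C(d+Z+\zeta).$$
By Lemma 2, with $\sigma=c^\star+O(a)$,
$$\zeta_m-(\sigma\zeta)_x\le C(d+Z)\big(|\partial_xp_1|+1\big)+C\zeta. \tag{15}$$
The trace of $\zeta$ on the initial curve is zero.

Let $b_i(m)$ be the exit time of vehicle $m$ in solution $i$. These functions are increasing and bi-Lipschitz, and $|b_1-b_2|\le Z$. By (3),
$$\zeta(m,L)\le C\big(d+Z+|u_1(b_1)-u_2(b_2)|\big). \tag{16}$$

By Lemma 4(b), $K=\sup_m\operatorname{Var}p_1(m,\cdot)$ is finite. Let $c_1$ be a small constant depending only on the model. If $a_0$ is small enough, there is $r\in(0,c_1)$ such that
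$$\operatorname{Var}\big(p_1(m,\cdot);(0,r)\big)\le c_1\qquad\text{for }m>0.$$
To see this, fix a small $t_0>0$. For vehicles entering before $t_0$, Lemma 4(b) bounds this variation by $Ca$ plus $C$ times the variation of the initial speed on $(0,C(t_0+r))$. The latter tends to zero with $t_0+r$. For later vehicles, Lemma 4(a) gives the bound $Ca+Cr/t_0$. It suffices to choose $t_0$ first and then $r$. In the $a$-regular case, $K$, $r$ and $\operatorname{Var}u_1$ are controlled by the model and $T$ alone.

Let $\vartheta=\min\{c_1,c_1/(K+L)\}$. Let $\varphi$ decrease linearly from $1$ to $\vartheta$ on $[0,r]$ and equal $\vartheta$ on $[r,L]$. Test (15) with $\varphi$, and write $\Phi=\int\varphi\zeta\,dx$.

The inlet contributes $-\sigma d$. All other terms containing $d$, including the one from (16), total at most $Cc_1d$. For small $c_1$ we obtain
$$\Phi'+\tfrac{c^\star}4d\le C_2\Phi+C|u_1(b_1)-u_1(b_2)|+C|u_1-u_2|(b_2), \tag{17}$$
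where $C_2$ depends on $K$ and $r$. The last term has integral at most $C\|u_1-u_2\|_{L^1}$.

For a time $\theta$, let $n(\theta)$ be the first level at which $b_1$ or $b_2$ reaches $\theta$. The levels for which $\theta$ lies between $b_1$ and $b_2$ form an interval starting at $n(\theta)$, of length at most $CZ(n(\theta))$. By Fubini's theorem,
$$\int_{m_0}^M|u_1(b_1)-u_1(b_2)|\,dm\le C\int_{\{n(\theta)<M\}}Z(n(\theta))\,|du_1|(\theta).$$
Since $Z\le\Phi/\vartheta$, integration of (17) gives
$$\Phi(M)+\tfrac{c^\star}4\int_{m_0}^Md\le C\|u_1-u_2\|_{L^1}+\int_{[m_0,M)}\Phi\,d\omega,$$
where $\omega$ is a measure with mass bounded in terms of $T$, $K$, $r$ and $\operatorname{Var}u_1$. Gronwall's inequality for measures on half-open intervals yields (14).

For uniqueness on $[0,T]$, prolong both solutions by Lemma 1 with a common input. Then (14) gives $p_1=p_2$. The passage times and the functions $w_i$ therefore agree as well. ∎

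### 3.2. Predictor-based controller design

We first construct an input that brings a given state to the equilibrium.

**Lemma 5.** *To each $z_0\in BV$ of sufficiently small amplitude $\delta$ one can assign an input $u=\mathcal S[z_0]\in BV$ with the following properties.*

*(a) The input and the resulting solution are bounded by $C\delta$.*

*(b) We have $v(0,t)=v^\star$ for $t\ge L/\mu+C\delta$. Both $z$ and $u$ vanish for $t\ge T_\star+C\delta$.*

*(c) There is $\theta\ge0$ such that $u=0$ on $[0,\theta)$ and $v(L,\cdot)$ is $C$-Lipschitz on $(\theta,\infty)$.*

*Proof.* Set $\mathcal S[0]=0$. For $\delta>0$, let $z^0$ be the solution on $[0,2T_\star]$ with zero input. Its amplitude is at most $a=C\delta$.

Put $s_1=L/\mu+Ka$ and $\nu_1=v^0(0,s_1+)$. Taking a limit in Lemma 3 gives a characteristic $\mathcal C$ that reaches the inlet at time $s_1$ with value $\nu_1$. For a large fixed $K$, it starts on the outlet at a time $\theta>0$.

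Let $R(s)$, $s\ge s_1$, move linearly from $\nu_1$ to $v^\star$ with slope $\pm c_0$, and then remain at $v^\star$. The small constant $c_0$ is fixed below. The ramp ends at a time $s_2\le s_1+a/c_0$. Keep the function $W$ of $z^0$ for $m\le q^\star s_1$, extended by zero below $m_0$, and set
$$W(q^\star s)=e^{s/\tau}g(R(s)),\qquad s>s_1 .$$

For each $s\ge s_1$, solve (8) backward from $(m,t,\nu)=(q^\star s,s,R(s))$ over a range of levels of length $2q^\star T_\star$. At the starting point,
$$\partial_st=1-q^\star S'=\frac{\mu}{v^\star+\mu}+O(a),\qquad\partial_s\nu=R'+O(a).$$
These derivatives satisfy the linearized form of (10). If $c_0$ and $a$ are small, then $c\le\partial_st\le C$ and $|\partial_s\nu|\le C$ throughout. The curves therefore foliate a band, on which they define a Lipschitz solution $\hat v$ of (5). The first curve contains $\mathcal C$.

Let $\hat X$ be the potential of $\hat v\,dt-S(\hat v-w)\,dm$ that vanishes at $(q^\star s_1,s_1)$. Since $S(R-g(R))=R/q^\star$, it vanishes along the line $m=q^\star t$. Along each curve, $d\hat X/dm=-c^\star+O(a)$, so $\hat X$ reaches $L$ inside the band.

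The map $(m,t)\mapsto(\hat X,t)$ sends these curves to ordered graphs over $[0,L]$. It thus defines a solution of (1) above $\mathcal C$ that satisfies the inlet condition.

By (9), $\hat X$ agrees on $\mathcal C$ with the position function of $z^0$. Use $z^0$ below $\mathcal C$ and the new solution above it. The resulting label $N$ is Lipschitz, with $N_x=-\rho$ and $N_t=\rho v$, and (4) holds on both sides. These identities imply (1) across $\mathcal C$. The speed does not jump across $\mathcal C$, and $W$ is $BV$, so this is an entropy solution.

Define $u=v(1-\rho/\rho^\star)|_{x=L}$. Properties (a) and (c) follow from the construction. For $m\ge q^\star s_2$ we have $W=0$ and $\hat v=v^\star$. These vehicles fill the road from time $s_2+L/v^\star$ onward, which gives (b). ∎

Let
$$P=D+7T_\star,\qquad t_j=jP,\quad j=0,1,\dots$$
At time $t_j$, the controller measures $z(\cdot,t_j)$ and solves (1)–(2) on $[t_j,t_j+D]$ with the stored input $U(t-D)$. Let $\hat z_j$ be the final state of this prediction. The control law is
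$$U(t)=\mathcal S[\hat z_j](t-t_j),\qquad t_j\le t<t_{j+1}. \tag{18}$$
It uses neither $\varepsilon$ nor the true delay.

### 3.3. Stability analysis

Theorem 1 bounds the total effect of a timing error by $O(\varepsilon)$. The key step is to show that a window of length $a$ receives only $O(\varepsilon a)$ of that total.

**Lemma 6.** *In the setting of Theorem 1, suppose that both amplitudes are at most $a$. Suppose that $u_1$ is $a$-regular on $\mathbb R$, that every $p_1(m,\cdot)$ is $a$-regular, and that for some $\varepsilon\le a$,*
$$|u_1(t)-u_2(t)|\le\operatorname{Var}(u_1;[t-\varepsilon,t+\varepsilon])\quad\text{a.e.} \tag{19}$$
*Then, for every interval $I\subset[0,T]$ of length at most $a$,*
$$\int_I|v_1(0,t)-v_2(0,t)|\,dt\le C_T\,\varepsilon a .$$

*Proof.* Constants may depend on $T$. By (19) and Fubini's theorem, $\|u_1-u_2\|_{L^1(0,T+T_\star)}\le C\varepsilon$. Theorem 1 then gives
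$$\sup Z+\int d\,dm\le C\varepsilon. \tag{20}$$

Fix $J=[m_1,m_1+a]$ with $m_1+a\le q^\star T$. Let $c_\pm=c^\star\pm Ca$ be bounds for the speed $\sigma$ in (15). Integrate (15) over the part of the domain where
$$c_-(m_1-m)<x<c_+(m_1+a-m).$$
No flux enters through the slanted sides or through the initial curve. The region meets the outlet within the interval
$$J'=[\,m_1-L/c_-,\ m_1+a-L/c_+\,],$$
whose length is $O(a)$.

Each section of the region also has length $O(a)$. By $a$-regularity, the measure $|\partial_xp_1|+1$ has mass $O(a)$ on each section. Gronwall's inequality and (20) give
$$\int_Jd\le C\int_{J'}\zeta(m,L)\,dm+Ca\int(d+Z)\,dm\le C\int_{J'}\zeta(m,L)\,dm+C\varepsilon a .$$

Since $|b_1-b_2|\le C\varepsilon$, (19) implies
$$|u_1(b_1)-u_2(b_2)|\le2\operatorname{Var}\big(u_1;[b_1-C\varepsilon,b_1+C\varepsilon]\big).$$
The integral of the right side over $J'$ is at most $C\varepsilon$ times the variation of $u_1$ on an interval of length $O(a)$. It is therefore $O(\varepsilon a)$. Using (16) and (20), we obtain
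$$\int_Jd\le C\int_{J'}d+C\varepsilon a .$$

Let $F(M)$ be the supremum of $\int_Jd$ over intervals of length $a$ ending at or before $M$. We have shown that
$$F(M)\le CF\big(M-L/(2c^\star)\big)+C\varepsilon a .$$
Also $F(M)=0$ for $M\le0$. A number of iterations depending only on $T$ completes the proof. ∎

We can now state the main theorem.

**Theorem 2.** *Consider (1)–(2) under the assumptions of Section 2.1, with any value of $kk_0$, any $D>0$ and the controller (18). There are $\delta_0,\varepsilon_0,C>0$ and, for every $\lambda>0$, a constant $C_\lambda$ such that the following holds.*

*Let the delay be $\varepsilon$-admissible with $\varepsilon\le\varepsilon_0$. Let the initial state and the command history be $BV$, with $\Psi(0)\le\delta_0$. Then the closed loop has a global entropy solution, unique among those of amplitude below $a_0$, and*
$$\Psi(t)\le C_\lambda\big(e^{-\lambda t}\Psi(0)+\varepsilon\big),\qquad t\ge0. \tag{21}$$
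*If $\varepsilon=0$, then*
$$\Psi(t)=0\qquad\text{for }t\ge D+T_\star+C\Psi(0). \tag{22}$$
*The constants depend only on the model and $D$, and $C_\lambda$ also on $\lambda$. In particular, they do not depend on the variation of the data.*

*Proof.* Constants may now depend on $D$.

*Step 1: one period.* Suppose that $\Psi(t_j)$ is small. By Lemma 1, Theorem 1 and Lemma 5, the prediction and the command (18) are uniquely defined and bounded by $C\Psi(t_j)$. The received input is $BV$, because $t-\mathcal D(t)$ is monotone. The solution therefore continues uniquely, and
$$\Psi(t)\le C\Psi(t_j),\qquad t_j\le t\le t_{j+1}. \tag{23}$$

The command vanishes on $[t_j+T_\star+C\Psi(t_j),t_{j+1})$. For small $\Psi(t_j)$ and $\varepsilon$, it follows that
$$u=0\quad\text{on }[t_j+D+2T_\star,\ t_{j+1}]=[t_{j+1}-5T_\star,\ t_{j+1}]. \tag{24}$$

If $\varepsilon=0$, the first prediction is exact. Lemma 5(b) then gives (22), and (21) follows from (23). Assume from now on that $\varepsilon>0$.

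*Step 2: comparison with exact timing.* For $j\ge1$, let $A_j$ be the amplitude of the solution on $[t_j-4T_\star,t_j]$, and suppose that it is small. No nonzero command is in transit at time $t_j$, so $\Psi(t_j)\le A_j$.

Let $U_j$ be the command (18), extended by zero outside its period. Continue the solution from $t_j$ to $t_{j+1}+2T_\star$ in two ways, with the inputs
$$u_1(t)=U_j(t-D),\qquad u_2(t)=U_j(t-\mathcal D(t)).$$
These inputs satisfy (19). The second continuation is the true solution up to time $t_{j+1}$. On $[t_j-4T_\star,t_{j+1}+2T_\star]$, both have amplitude at most
$$a:=CA_j+\varepsilon .$$

By uniqueness, the first continuation consists of the prediction followed by the solution of Lemma 5. Hence
$$v_1(0,t)=v^\star\qquad\text{for }t\ge t_j+D+L/\mu+Ca. \tag{25}$$

Apply Lemma 4(c) to the first solution, with the time origin at $t_j-4T_\star$. It shows that $w_1(L,\cdot)$ is $a$-regular after $t_j-2T_\star$.

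By Lemma 5(c), the input $u_1$ is zero up to some time, where it jumps by $O(a)$. Afterwards it is a smooth function of $w_1(L,\cdot)$ and of the Lipschitz function $v_1(L,\cdot)$. Thus $u_1$ is $a$-regular. By (24), it also agrees with the true input on $[t_j-4T_\star,t_j]$.

Every vehicle on the road at or after time $t_j$ entered after $t_j-T_\star$. The second part of Lemma 4(c) shows that $p_1(m,\cdot)$ is $a$-regular for all these vehicles. Lemma 6 therefore applies, with the origin at $t_j$ and $T=P+T_\star$.

*Step 3: the amplitude at the end of the period.* Let $y=v_2(0,\cdot)-v^\star$ and $r=\sqrt{\varepsilon a}\le a$. Fix $t\in[t_j+D+T_\star,t_{j+1}]$. By (25) and Lemma 6, the integrals of $|y|$ over $[t-r,t]$ and $[t,t+r]$ are at most $C\varepsilon a$. By (12),
$$\frac1r\int_t^{t+r}y-Cr\le y(t)\le\frac1r\int_{t-r}^ty+Cr .$$
Thus $|y(t)|\le C\sqrt{\varepsilon a}$.

By (3) and (4), $|w|\le C\sqrt{\varepsilon a}$ on the whole road for $t\in[t_j+D+2T_\star,t_{j+1}]$. The input vanishes at these times by (24), so $|v(L,t)-v^\star|$ obeys the same bound. Integrating (8) extends this bound for $v$ to the whole road from time $t_j+D+3T_\star=t_{j+1}-4T_\star$ onward. We have proved
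$$A_{j+1}\le C\sqrt{\varepsilon(A_j+\varepsilon)}. \tag{26}$$

*Step 4: iteration.* We have $A_1\le C\Psi(0)$, and (26) gives $A_{j+1}\le A_j/2+C\varepsilon$. Hence $A_j\le C(\delta_0+\varepsilon_0)$ for all $j$. For small $\delta_0$ and $\varepsilon_0$, every smallness requirement above holds by induction, and the solution is global.

For any $\lambda>0$, Young's inequality in (26) gives
$$A_{j+1}\le e^{-\lambda P}A_j+C_\lambda\varepsilon .$$
Iterating this inequality and using (23) proves (21). ∎

**Remark 1.** Theorem 2 is local, and $\delta_0$ and $\varepsilon_0$ may shrink as $D$ grows. It concerns the nonlinear controller (18), and makes no assertion about the linear controller of [1].

**Remark 2.** The first example of [1] has $v^\star=8$ m/s, $\mu=24$ m/s and $\tau=60$ s. This gives $kk_0=3e^{-L/480}$, with $L$ in metres. The small-gain condition therefore fails on every such road shorter than $480\ln3\approx527$ m. Theorem 2 applies to all lengths.

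## 4. Examples showing sharpness

### 4.1. A held input

For $0<\varepsilon\le T_\star$, choose $\eta\in[\varepsilon/2,\varepsilon]$ such that $T_\star/\eta$ is an integer, and set
$$t-\mathcal D(t)=\eta\lfloor t/\eta\rfloor-D. \tag{27}$$
This delay is $\varepsilon$-admissible. Whatever the command, $u$ is constant on each cell $[i\eta,(i+1)\eta)$.

The linearization of (1)–(2), with $\tilde v=v-v^\star$, is
$$w_t+v^\star w_x=-w/\tau,\qquad\tilde v_t-\mu\tilde v_x=-w/\tau,$$
$$w(0,t)=-k_0\tilde v(0,t),\qquad\tilde v(L,t)=w(L,t)+(1+k_0)u(t).$$
Up to a rescaling of the unknowns and the input, this is the system of [1].

**Proposition 1.** *Let $kk_0>1$, let $\varepsilon$ be small, and let the delay be (27).*

*(a) The linearized model has arbitrarily small $BV$ initial states whose solutions are unbounded in $L^\infty$ for every command $U$.*

*(b) For every $M\ge1$ there is $c_M>0$, independent of $\varepsilon$, with the following property. For each $0<\delta\le c_M\varepsilon$, the nonlinear model has $BV$ data with $\Psi(0)=\delta$ for which no command keeps the amplitude at most $M\delta$ for all time.*

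*Proof.* Choose $x_0\in[L/3,2L/3]$ so that $x_0/\mu+L/v^\star$ is the midpoint of a cell. Put $s_i=x_0/\mu+iT_\star$. Then every $s_i+L/v^\star$ is a midpoint as well. Take zero command history and the initial state
$$w=0,\qquad v=v^\star+\delta\mathbf 1_{\{x>x_0\}} .$$
Write $y=v(0,\cdot)-v^\star$.

(a) Integration along the linear characteristics shows that $y$ jumps by $\delta$ at $s_0$. It also gives, for $t>T_\star$,
$$y(t)=-kk_0\,y(t-T_\star)+(1+k_0)u(t-L/\mu)+G(t).$$
Here $G$ is an integral of $w$ along a line transverse to its direction of transport, so $G$ is continuous. For $i\ge1$, the input term is constant near $t=s_i$. The jump of $y$ at $s_i$ is therefore $(-kk_0)^i\delta$, which is unbounded.

(b) Suppose that the amplitude stays at most $a=M\delta$. Fix $n$ with $(kk_0)^n>3M$, and let $K$ be a large constant depending on the model. Choose $c_M$ small enough that $(2n+4)Ka<\varepsilon/4$.

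We claim that for $0\le i\le n$ there are numbers $\alpha_i^\pm$ with $\alpha_i^+-\alpha_i^-=(-kk_0)^i\delta$ such that
$$y(t)=\alpha_i^\pm+O_n(a^2)\quad\text{for a.e. }t\text{ with }\pm(t-s_i)\in\big[(i+1)Ka,\ (2n+3-i)Ka\big].$$

The characteristics that arrive in these two windows stay within $O_n(a)$ of one another. Their ranges of levels differ by $O_n(a)$. On common levels, their derivatives $\nu'$ differ by $O_n(a^2)$, by (10). Hence the total change of $\nu$ along each of them is $\beta_i+O_n(a^2)$, for a single number $\beta_i$.

For $i=0$, the feet lie on the initial segment, on the two sides of $x_0$. This proves the claim for $i=0$.

Assume the claim for some $i<n$. A characteristic arriving at a time $t$ in a window with index $i+1$ leaves the outlet at time $t-L/\mu+O(a)$. This time lies in the cell centered at $s_i+L/v^\star$, where $u$ has a constant value $\bar u_i$. The vehicles leaving then entered at time $t-T_\star+O(a)$, inside the corresponding window with index $i$. By (3) and (13), the claim holds for $i+1$ with
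$$\alpha^\pm_{i+1}=-kk_0\,\alpha_i^\pm+(1+k_0)\bar u_i+\beta_{i+1}.$$

For $i=n$ we obtain
$$3M\delta<(kk_0)^n\delta\le2M\delta+C_nM^2\delta^2 .$$
This is false when $c_M$ is small. ∎

Suppose that some controller guarantees $\Psi(t)\le M\Psi(0)+R$ for all small data under the delay (27). Taking $\delta=c_{M+1}\varepsilon$ in part (b) shows that $R>c_{M+1}\varepsilon$. Thus, when $kk_0>1$, the term $\varepsilon$ in (21) cannot be replaced by $o(\varepsilon)$, even if the controller knows the delay. Part (a) shows that (21) has no counterpart for the linearization.

### 4.2. A pulse already in transit

**Proposition 2.** *Let $\varepsilon=0$ and $0<T_1<D+T_\star$. There are $a>0$ and arbitrarily small $BV$ data such that no command produces a solution of amplitude at most $a$ that is at equilibrium for all $t\ge T_1$.*

*Proof.* Choose $\eta\in(0,D)$ with $T_1\le D+T_\star-2\eta$, and take $a$ small compared with $\eta$. Start the road at equilibrium. Let the command history equal a small $\delta>0$ on $[-\eta,0)$ and zero before. By uniqueness, $z=0$ up to time $D-\eta$.

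Suppose that a solution as in the statement exists. A characteristic that reaches the inlet before time $D-\eta+L/\mu-Ca$ starts with value $v^\star$. On the corresponding levels, (3), (4) and (8) give
$$|W(m)|\le C\int_0^m|W|,$$
with $C$ depending also on $D$. Hence $W=0$ on these levels.

Equilibrium from time $T_1$ onward gives $W=0$ for $m\ge q^\star(T_1-L/v^\star)$. The two ranges of levels overlap, so $W\equiv0$. Therefore $v(0,\cdot)\equiv v^\star$, and $\nu$ is constant along every characteristic.

However, the characteristics that arrive near time $D-\eta/2+L/\mu$ leave the outlet during $(D-\eta,D)$. Their value is $h(0,\delta)\ne v^\star$, a contradiction. ∎

## 5. Conclusion

The small-gain condition of [1] is not needed for local control of the nonlinear ARZ model with a long input delay. For $BV$ data of small amplitude, a single predictor feedback reaches the equilibrium in asymptotically minimal time when the delay is exact. Under small order-preserving delay errors, it leaves a residual at most proportional to the error. When $kk_0>1$, this order is optimal in the estimate (21), and the robustness comes from the nonlinearity, since the linearized model admits no such estimate.

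The controller requires full-state measurements at the sampling times and an exact model. Output feedback, parameter uncertainty and delays that reorder commands are not treated here.
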